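# A Sharp Time Regularity Threshold for Stochastic Verification along Noise-Free Trajectories of Reflected FBSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much time regularity is needed in the viscosity verification theorem of Liu, Hu and Wei for reflected forward-backward stochastic control problems. We consider bounded data, Lipschitz in the state, and candidate controls along which the diffusion vanishes. For these candidates semiconcavity is not needed. We prove that the verification conditions imply optimality for all data with a given concave time modulus if and only if this modulus is Lipschitz. To this end, we construct degenerate control problems, in a large but finite dimension, whose value at the origin is a prescribed function of time, for instance a Cantor function. Finally, two counterexamples are given. The first covers every non-Lipschitz modulus. In the second, the value function satisfies both regularity hypotheses of the verification theorem up to an arbitrarily small loss in the exponents.

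## 1 Introduction

A verification theorem recognizes an optimal control from a solution of the Hamilton-Jacobi-Bellman (HJB, for short) equation. For viscosity solutions, such a theorem was formulated by Zhou, Yong and Li [17], and its proof was corrected by Gozzi, Święch and Zhou [7]. The delicate step is to integrate an inequality that holds only at almost every time. This step is false for general continuous functions, see [6]. The corrected theorem therefore requires the solution to be Lipschitz in time and semiconcave in space. We refer to [15] for an infinite dimensional version.

Liu, Hu and Wei [11, Theorem 4.1] extended the theorem to reflected forward-backward stochastic differential equations (FBSDEs, for short). They denote the two hypotheses by (D1) and (D2), and remark that they are somewhat restrictive. They obtain (D1) from Buckdahn, Huang and Li [3], who extend Buckdahn, Cannarsa and Quincampoix [2] and assume that the data are Lipschitz in time.

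We ask whether this assumption can be relaxed. To separate it from (D2), we consider *noise-free* candidates, along which the diffusion coefficient vanishes. For them (D1) alone suffices.

There are reasons to expect some room for improvement. Deterministic problems without obstacle satisfy (D1) with data that are merely continuous in time. For uniformly parabolic equations with a time-independent operator, a Hölder source already gives a Hölder time derivative, by Chang-Lara and Kriventsov [4]. Lipschitz continuity in time can fail for a continuous source, see Kim and Kim [8, Proposition 1.1], but this alone does not harm verification along a noise-free trajectory. One has to destroy absolute continuity. Singular value functions can be produced by a singular obstacle, or by unbounded controls as in Zhang, Yang and Meng [16, Section 6.2]. We know of no earlier example with a compact control set, bounded data Lipschitz in the state, and an inactive obstacle.

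We show that there is no room at all. Let $\omega$ be any concave modulus with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. We construct a problem in which only the running cost depends on time, and does so with modulus $\omega$. The value function also has time modulus $\omega$. A constant control, under which the state never moves, satisfies all the verification conditions. Its cost is $1$, while the value is $0$.

This follows from our main theorem, which prescribes the whole function $t\mapsto V(t,0)$ on $[0,1]$, subject to a bound on its modulus of continuity. For each $\gamma\in(1,2)$, the same theorem gives a counterexample whose value function is semiconcave of order $\gamma$ and $\frac\gamma2$-Hölder in time away from the terminal time. The hypotheses (D1) and (D2) correspond to $\gamma=2$.

Our examples are degenerate and their dimension is large. We do not decide whether (D1) can be dropped when (D2) holds exactly.

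The construction uses three known ideas. The first is that a martingale moving tangentially to spheres has a deterministic norm, as in the control approach to curvature flows [9, 10, 14]. The second is the classical fact that minors are affine along rank-one directions. The third is Assouad's embedding theorem [1].

The paper is organized as follows. Section 2 contains the setting and the results that we quote. Section 3 treats noise-free trajectories and states the threshold. In Section 4, we construct value functions with prescribed time traces. Section 5 gives the two counterexamples.

## 2 Preliminaries

Let $B$ be a $d$-dimensional Brownian motion with its augmented filtration, and let $U$ be a compact subset of a Euclidean space. Controls are progressively measurable $U$-valued processes. For $(t,x)\in[0,T]\times\mathbb R^n$, consider

$$
\begin{aligned}
&dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dB(s),\qquad X(t)=x,\\
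&Y(s)=\Phi(X(T))+\int_s^Tf(r,X,Y,Z,u)\,dr-(K(T)-K(s))-\int_s^TZ\,dB,\\
&Y(s)\le h(s,X(s)),\qquad \int_t^T\big(h(s,X(s))-Y(s)\big)\,dK(s)=0,
\end{aligned}
$$

where $K$ is continuous and nondecreasing with $K(t)=0$. As in [11], we assume the following.

**(H).** The functions $b,\sigma,f,\Phi,h$ are continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,u)$. Moreover, $\Phi\le h(T,\cdot)$.

The cost is $J(t,x;u)=Y(t)$ and the value is $V(t,x)=\operatorname{ess\,inf}_uJ(t,x;u)$. The function $V$ is deterministic, continuous, and Lipschitz in $x$. It is the unique viscosity solution with polynomial growth of

$$
\max\Big\{V-h,\,-V_t-\inf_{u\in U}\mathbb H(t,x,V,V_x,V_{xx},u)\Big\}=0,\qquad V(T,\cdot)=\Phi,
$$

where $\mathbb H(t,x,y,p,P,u)=\frac12\operatorname{tr}(\sigma\sigma^\top P)+p\cdot b+f(t,x,y,p\sigma,u)$; see [11, Section 2]. Since controls can be pasted on $\mathcal F_t$-events, we also have $V(t,x)=\inf_u\mathbb EJ(t,x;u)$.

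We write $(q,p,P)\in D^{1,2,+}_{t+,x}V(t,x)$ if, as $s\downarrow t$ and $y\to0$,

$$
V(s,x+y)\le V(t,x)+q(s-t)+p\cdot y+\tfrac12y^\top Py+o(s-t+|y|^2).
$$

Let $\bar u$ be a control with associated processes $(\bar X,\bar Y,\bar Z,\bar K)$. We say that $\bar u$ *satisfies the verification conditions* if there are square integrable progressively measurable processes $(\bar q,\bar p,\bar P)$ such that

- (i) $(\bar q(s),\bar p(s),\bar P(s))\in D^{1,2,+}_{t+,x}V(s,\bar X(s))$ for a.e. $s$, a.s.;
- (ii) $\bar p(s)\sigma(s,\bar X(s),\bar u(s))=\bar Z(s)$ for a.e. $s$, a.s.;
- (iii) $\mathbb E\int_t^T[\bar q+\mathbb H(s,\bar X,\bar Y,\bar p,\bar P,\bar u)]\,ds\le0$.

Theorem 4.1 of [11] states that such a control is optimal if, for each $T'<T$, the following hold on $[0,T']$.

**(D1).** $|V(t,x)-V(t',x)|\le C_{T'}(1+|x|)|t-t'|$.

**(D2).** $V(t,\cdot)-C_{T'}|\cdot|^2$ is concave.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The function

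$$\varrho(\delta):=\omega(\delta)/\delta$$

is nonincreasing. We call $\omega$ *Lipschitz* if $\varrho$ is bounded. Let $\mathcal C_\omega$ be the class of problems, in all dimensions, that satisfy (H), have bounded data, and satisfy

$$|\varphi(t,\cdot)-\varphi(t',\cdot)|\le C\omega(|t-t'|),\qquad\varphi=b,\sigma,f,h.$$

**Lemma 2.1** ([3, Theorem 1.1 and Remark 1.3]). *If $\omega$ is Lipschitz, then every problem in $\mathcal C_\omega$ satisfies (D1).*

We call a bounded continuous nondecreasing function $F$ on $[0,\infty)$ *moderate* if $F(0)=0$ and $F(2r)\le16F(r)$ for all $r$.

**Lemma 2.2** ([13, Chapter IV, Lemma 4.9 and Theorem 4.10]). *There is an absolute constant $C$ such that the following hold for every moderate $F$.*

*(i) Let $A,A'\ge0$ be random variables with $\mathbb P(A\ge2z,\,A'<\epsilon z)\le\epsilon\,\mathbb P(A\ge z)$ for all $z>0$ and $\epsilon\in(0,1)$. Then $\mathbb EF(A)\le C\,\mathbb EF(A')$.*

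*(ii) If $M$ is a continuous local martingale starting from $0$, then $\mathbb EF(\sup|M|)\le C\,\mathbb EF(\langle M\rangle_\infty^{1/2})$.*

## 3 Stochastic Verification Theorem: Noise-Free Trajectories

A control $\bar u$ is called *noise-free* if $\sigma(s,\bar X(s),\bar u(s))=0$ for a.e. $s$, a.s. For such controls the argument of [11] simplifies, and (D2) is not used.

**Theorem 3.1.** *Assume (H) and (D1). Then every noise-free control that satisfies the verification conditions is optimal.*

*Proof.* The paths of $\bar X$ are Lipschitz. Hence $s\mapsto V(s,\bar X(s))$ is locally Lipschitz on $[t,T)$ and continuous at $T$. By (i), its derivative is at most $\bar q+\bar p\cdot b$ almost everywhere. Integrating, and using (ii) and (iii), we get

$$
V(t,x)\ge\mathbb E\Big[\Phi(\bar X(T))+\int_t^Tf(s,\bar X,\bar Y,\bar Z,\bar u)\,ds\Big]=\mathbb E[\bar Y(t)+\bar K(T)]\ge\mathbb EJ(t,x;\bar u).
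$$

Since $J(t,x;\bar u)\ge V(t,x)$ a.s., equality holds a.s. ∎

The threshold is as follows.

**Theorem 3.2.** *For a modulus $\omega$, the following statements are equivalent.*

*(a) For every problem in $\mathcal C_\omega$, every noise-free control that satisfies the verification conditions is optimal.*

*(b) The modulus $\omega$ is Lipschitz.*

Lemma 2.1 and Theorem 3.1 show that (b) implies (a). The converse is proved in Example 5.1, by means of the next section.

## 4 Value Functions: Prescribed Time Traces

### 4.1 The Main Theorem

Let $\omega$ be a non-Lipschitz modulus, and let $\beta,\mu\in(0,1)$ and $\gamma\in[1,2)$. We introduce the following condition.

**(M).** For all $\delta\in(0,1]$,
$$\omega(\delta)\le\delta^\beta,\qquad\delta^{\gamma-1}\varrho(\delta)^{\mu\gamma/2}\ge\varrho(\delta)^{1-\mu}.$$

The second inequality always holds for $\gamma=1$ and $\mu=\frac23$.

**Theorem 4.1.** *Assume (M). Let $0<\nu<1-\mu$, and let $g:[0,1]\to\mathbb R$ satisfy*

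$$|g(t+\delta)-g(t)|\le C\delta\,\varrho(\delta)^\nu,\qquad 0\le t<t+\delta\le1.\tag{4.1}$$

*Then there is a problem in $\mathcal C_\omega$, with $T=4$ and with $n,d$ depending only on $\beta,\mu,\nu$, that has the following properties.*

*(a) The coefficients $b,\sigma$ depend only on $u$, $f=f(t,x,u)$, $\Phi=0$, and $h$ is a constant that $Y$ never reaches. If $\gamma>1$, then $f_x$ exists and is $(\gamma-1)$-Hölder in $x$, uniformly in $(t,u)$.*

*(b) $V(t,0)=g(t)$ for all $t\in[0,1]$.*

*(c) If $g$ is nondecreasing, there is $u_*\in U$ with $b(u_*)=0$, $\sigma(u_*)=0$ and $J(0,0;u_*)=g(1)$. Moreover,*
$$(-f(t,0,u_*),0,0)\in D^{1,2,+}_{t+,x}V(t,0)$$
*for every $t\in(1,4)$, and for every $t\in(0,1)$ near which $g$ is constant.*

The idea is the following. The control announces a starting time $\lambda$, and is charged $g(\lambda)$. It also announces the current state, and is penalized when this announcement is wrong. A truthful controller can keep the state on the cone of rank-one matrices, where it records both $\lambda$ and the elapsed time. A false starting time causes either a lasting delay, which is penalized, or noise normal to the cone. In high dimension this noise cannot be undone, and its expected cost exceeds the gain.

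### 4.2 The Control Problem

Put $\kappa=(1-\mu-\nu)/8$. By Assouad's theorem [1], there are $k=k(\beta)$, $c>0$ and a continuous map $\Gamma=(\Gamma_2,\dots,\Gamma_k):[0,1]\to[0,1]^{k-1}$ such that

$$|\Gamma(\lambda)-\Gamma(\lambda')|\ge c|\lambda-\lambda'|^\beta\ge c\,\omega(|\lambda-\lambda'|).\tag{4.2}$$

The integer $N=N(k,\kappa)$ will be fixed in Lemma 4.2. Matrices carry the Euclidean norm, and $\Pi_v$ denotes the orthogonal projection onto $v^\perp$.

**The state equation.** The state is $x=(a,\xi)$, where $a\in\mathbb R$ and $\xi=(\xi_0|\cdots|\xi_k)$ is a matrix made of $k+1$ blocks of size $N\times N$. An *active* control value is

$$u=(\tau,\lambda,e,e_0,\dots,e_k)\in[0,5]\times[0,1]\times(S^{N-1})^{k+2}.$$

We associate with it the numbers

$$\theta_0=1,\qquad\theta_1=\tau^\kappa,\qquad\theta_l=\Gamma_l(\lambda)\quad(2\le l\le k),$$

and the vector $v=(\sqrt{\theta_l}\,e_l)_{l=0}^k\in\mathbb R^{(k+1)N}$. Note that $0\le\theta_l\le2$. Set $\kappa_1=\kappa$, and $\kappa_l=0$ for $l\ne1$. Under an active control, $da=ds$ and

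$$
d\xi_l=\sqrt{\frac{\theta_l}{N-1}}\Big[\sqrt{1-\kappa}\,(\Pi_e\,dB')\,e_l^\top+\sqrt{\kappa+\kappa_l}\;e\,(\Pi_{e_l}dB_l)^\top\Big],\tag{4.3}
$$

where $B',B_0,\dots,B_k$ are independent $N$-dimensional Brownian motions. The *announced state* and the *delay* are

$$\mathsf x(u)=(\tau,\sqrt\tau\,ev^\top),\qquad\mathsf l(t,u)=|t-\tau-\lambda|.$$

The set $U$ consists of the active values and, only when $g$ is nondecreasing, one more isolated point $u_*$. At $u_*$, which we call *rest*, we set $b=0$, $\sigma=0$, $\mathsf x=0$, $\mathsf l=0$ and $\lambda=1$.

**The cost.** For $j\ge0$, put

$$\ell_j=4^{-j},\qquad\mathcal I_j=\{\delta\in(0,1]:4^j\le\varrho(\delta)^\mu<4^{j+1}\},\qquad\varepsilon_j=\inf\mathcal I_j>0.$$

The sets $\mathcal I_j$ partition $(0,1]$, and

$$\delta/\ell_j\le\omega(\delta)\le1\qquad\text{for }\delta\in\mathcal I_j.\tag{4.4}$$

Let $\mathcal E$ be the compact set consisting of $0$ and the points of $[0,1]$ near which $g$ is not constant. Choose $\varepsilon\in C_b^2(\mathbb R)$, positive outside $\mathcal E$, such that

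$$0\le\varepsilon(s)\le\operatorname{dist}(s,\mathcal E),\qquad\varepsilon(s)\le\varepsilon_j\ \text{ whenever }\operatorname{dist}(s,\mathcal E)\le3\ell_j^\kappa.\tag{4.5}$$

On a compact subset of $\mathbb R\setminus\mathcal E$, only finitely many $j$ impose a constraint. So a sum of bump functions with sufficiently small positive coefficients will do.

Let $w\ge0$ be Lipschitz and supported in $[2,3]$, with $\int w=1$. Write

$$\Lambda_\epsilon(r)=\frac{r^4}{(r^2+\epsilon^2)^{2-\gamma/2}},\quad\Lambda_0(0)=0,\qquad\mathsf d=|x-\mathsf x(u)|.$$

For a constant $C_*$ to be chosen last, define

$$
f(t,x,u)=w(t)g(\lambda)+C_*\,\mathsf p(t,x,u),\qquad
\mathsf p=\Lambda_{\varepsilon(t-a)}\Big(\frac{\mathsf d}{\sqrt{1+\mathsf d^2}}\Big)+\omega(\mathsf l).
$$

Finally, let $\Phi=0$ and $h=1+4\sup|f|$. Then $K=0$, and $J(t,x;u)=\mathbb E[\int_t^4f\,ds\mid\mathcal F_t]$.

The function $(z,\epsilon)\mapsto\Lambda_\epsilon(|z|)$ is homogeneous of degree $\gamma$ and smooth away from the origin. Hence it is locally Lipschitz, and its gradient is $(\gamma-1)$-Hölder if $\gamma>1$. In $\mathsf p$ it is composed with the $C_b^2$ maps $z\mapsto z/\sqrt{1+|z|^2}$ and $\varepsilon$. Also, $\omega$ is subadditive. Therefore the problem belongs to $\mathcal C_\omega$, and (a) holds.

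We shall use that $\Lambda_\epsilon(r)$ increases with $r$ and decreases with $\epsilon$. Moreover, for $c\ge1$,

$$\Lambda_\epsilon(cr)\le c^4\Lambda_\epsilon(r),\qquad\Lambda_\epsilon(r)\ge(1+c^2)^{-2}r^\gamma\ \text{ if }\epsilon\le cr.\tag{4.6}$$

**Lemma 4.1.** *For $t\in[0,1]$ and $x=(a,\xi)$, we have $V(t,x)\le g(t)+4C_*\Lambda_{\varepsilon(t-a)}(|x|)$.*

*Proof.* Fix $\tau_0\in(0,1]$, and take $\lambda=t$ and $\tau(s)=s-t+\tau_0$. The map $\zeta\mapsto|\zeta|\Pi_\zeta$ is Lipschitz. So the equations

$$
d\zeta=\sqrt{\frac{1-\kappa}{(N-1)\tau}}\,|\zeta|\Pi_\zeta\,dB',\qquad d\zeta_l=\sqrt{\frac{\kappa+\kappa_l}{(N-1)\tau}}\,|\zeta_l|\Pi_{\zeta_l}\,dB_l
$$

have strong solutions. Itô's formula gives $d|\zeta|^2=(1-\kappa)|\zeta|^2ds/\tau$, and similarly for $\zeta_l$. With suitable initial values, we thus have $|\zeta|^2=\tau^{1-\kappa}$ and $|\zeta_l|^2=\tau^{\kappa+\kappa_l}$.

Take $e=\zeta/|\zeta|$ and $e_l=\zeta_l/|\zeta_l|$. Then

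$$\sqrt{\tau\theta_l}\,ee_l^\top=(\theta_l\tau^{-\kappa_l})^{1/2}\zeta\zeta_l^\top,$$

and $\theta_l\tau^{-\kappa_l}$ is constant in time. By the product rule, the differential of this matrix is the right side of (4.3). Hence $X(s)-\mathsf x(u(s))$ is constant, and $\mathsf d\le|x|+C\sqrt{\tau_0}$. Also, $\mathsf l=\tau_0$ and $s-a(s)=t-a$. Letting $\tau_0\to0$ proves the claim. ∎

### 4.3 Estimates for Arbitrary Controls

For an active control value, put

$$\Delta_1=|\xi\Pi_v|,\qquad\Delta_2=|\Pi_e\xi|,\qquad\Delta^2=\Delta_1^2+\Delta_2^2.$$

Then

$$\operatorname{dist}(\xi,\mathbb R\,ev^\top)\le\Delta\le\sqrt2\,\mathsf d.\tag{4.7}$$

The generator of (4.3) is $\mathcal L=\frac12\sum_\alpha\partial_\alpha^2$, where $\alpha$ runs through the rank-one matrices

$$\sqrt{\frac{1-\kappa}{N-1}}\;yv^\top\qquad\text{and}\qquad\sqrt{\frac{(\kappa+\kappa_l)\theta_l}{N-1}}\;ez^\top,\quad0\le l\le k.$$

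Here $y$ runs through an orthonormal basis of $e^\perp$, and $z$ through an orthonormal basis of $e_l^\perp$ placed in the $l$-th block. The vectors $z$ are orthonormal and orthogonal to $v$. We write $\mathcal G(\varphi)=\sum_\alpha(\partial_\alpha\varphi)^2$ for the rate of quadratic variation of $\varphi(\xi)$.

Let $\mathsf m(\xi)$ be the vector of all $2\times2$ minors of $\xi$. For $\ell\in(0,1]$, put

$$\mathcal D=|\mathsf m|^2,\qquad R=|\xi|^2+\ell,\qquad\Psi=\mathcal D\,R^{3\kappa-1}.$$

**Lemma 4.2.** *There is $N=N(k,\kappa)$ such that, for all $\ell\in(0,1]$, all $\xi$ and all active control values,*

$$\mathcal L\Psi\ge\frac\kappa2R^{3\kappa-1}\Delta^2,\qquad\mathcal G(\Psi)\le\Psi\,\mathcal L\Psi,\qquad\mathcal G(|\xi_l|^2)\le\Delta^2.$$

*Proof.* In this proof, $C$ depends only on $k$. Orthogonal changes of the row and column bases act isometrically on $\mathsf m$. Taking $y$ and $z$ along the first basis vectors, we see that $\mathsf m$ is affine in each direction $yz^\top$, and that

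$$|\partial_{yz^\top}\mathsf m|=|y|\,|z|\,|\Pi_y\xi\Pi_z|.\tag{4.8}$$

Next, $\mathcal D$ is at most the sum, over pairs of distinct columns of $\xi$, of the products of their squared norms. Taking the first basis vector along $v$, we obtain

$$\mathcal D\le|\xi|^2\Delta_1^2\le R^2.\tag{4.9}$$

For $N-1$ orthonormal vectors $y$ and any matrix $A$, we have $\sum_y|\Pi_yA|^2\ge(N-2)|A|^2$. We apply this, and its transpose, to the directions $yv^\top$ and to the directions $ez^\top$ with $l=0$. By (4.8),

$$\mathcal L\mathcal D=\sum_\alpha|\partial_\alpha\mathsf m|^2\ge\frac{N-2}{N-1}\Big[(1-\kappa)|v|^2\Delta_1^2+\kappa\Delta_2^2\Big].$$

Also, $\mathcal L|\xi_l|^2=(1+\kappa_l)\theta_l$, so that $\mathcal LR\le(1+\kappa)|v|^2$.

By (4.8), the linear forms $y\mapsto\partial_{yv^\top}\mathcal D$ and $z\mapsto\partial_{ez^\top}\mathcal D$ have norms at most $2\sqrt{\mathcal D}\,|v|\Delta_1$ and $2\sqrt{\mathcal D}\,\Delta_2$. Further, $\sum_y(y^\top\xi_le_l)^2\le\Delta_2^2$ and $\sum_z(e^\top\xi z)^2\le\Delta_1^2$. With Bessel's inequality, these bounds give

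$$\mathcal G(\mathcal D)\le\frac CN\mathcal D\Delta^2,\qquad\mathcal G(|\xi_l|^2)+\mathcal G(R)\le\frac CN\Delta^2.$$

We now apply the product rule to $\Psi$ and drop the nonnegative term containing $\mathcal G(R)$. Using (4.9) and $|v|\ge1$, we get

$$
\begin{aligned}
R^{1-3\kappa}\mathcal L\Psi&\ge\mathcal L\mathcal D-(1-3\kappa)\frac{\mathcal D\,\mathcal LR}R-\frac{\sqrt{\mathcal G(\mathcal D)\mathcal G(R)}}R\\
&\ge\big[1-\kappa-(1-3\kappa)(1+\kappa)\big]|v|^2\Delta_1^2+\kappa\Delta_2^2-\frac CN\Delta^2\ \ge\ \Big(\kappa-\frac CN\Big)\Delta^2.
\end{aligned}
$$

Finally,

$$\mathcal G(\Psi)\le2R^{6\kappa-2}\Big(\mathcal G(\mathcal D)+\frac{\mathcal D^2}{R^2}\mathcal G(R)\Big)\le\frac CN\,\Psi R^{3\kappa-1}\Delta^2.$$

The three claims follow for large $N$. ∎

From now on, we fix $t_0\in[0,1]$ and an arbitrary control, with $X(t_0)=0$. We write $\mathsf d(s)$, $\mathsf p(s)$, $\Psi(s)$, and so on, for values along the trajectory. The constants $c,C$ do not depend on $t_0$, the control, $C_*$, or the index $j$ below.

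The measure $da$ is Lebesgue measure restricted to the active times. The time spent at rest and the total penalty are

$$\mathsf r(s)=s-t_0-a(s),\qquad\mathcal P=\int_{t_0}^4\mathsf p(s)\,ds.$$

Fix $j\ge0$, and put

$$\ell=\ell_j,\qquad S=\inf\{s\ge t_0:\mathsf r(s)\ge\ell^\kappa\}\wedge3,\qquad F(r)=\Lambda_{\varepsilon_j}(r\wedge1).$$

Both $F$ and $F(\sqrt{\cdot}\,)$ are moderate. By Itô's formula,

$$|\xi_l(s)|^2=(1+\kappa_l)\int_{t_0}^s\theta_l\,da+M_l(s),\tag{4.10}$$

where $M_l$ is a martingale with $d\langle M_l\rangle\le\Delta^2da$. Let $R^*(s)=\max_{[t_0,s]}R$, and define

$$Q=\int_{t_0}^S\frac{\Delta^2}R\,da,\qquad\Xi=Q^{1/2}+\sum_{l=0}^k\sup_{s\le S}\Big|\int_{t_0}^s\frac{dM_l}{\sqrt{R^*}}\Big|.$$

The next lemma shows that the accumulated error $\Xi$ has to be paid for.

**Lemma 4.3.** *If $\operatorname{dist}(t_0,\mathcal E)\le\ell$, then $\mathbb EF(\ell^{2\kappa}\Xi)\le C\ell^{-\kappa}\,\mathbb E\mathcal P$.*

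*Proof.* Put $\Psi^*=\max_{[t_0,S]}\Psi$ and $A(s)=\int_{t_0}^s\mathcal L\Psi\,da$. Then $A$ is nondecreasing, $\Psi(t_0)=0$, and $\Psi-A$ is a martingale.

*Step 1.* Let $S_1$ be the first time at which $A\ge z$. Let $S_2$ be the first time from $S_1$ on at which $\Psi\ge\epsilon z$. Both are truncated at $S$. Optional stopping gives

$$\mathbb E[A(S_2)-A(S_1)]=\mathbb E[\Psi(S_2)-\Psi(S_1)]\le\epsilon z\,\mathbb P(A(S)\ge z).$$

On $\{A(S)\ge2z,\ \Psi^*<\epsilon z\}$, the increment $A(S_2)-A(S_1)$ is at least $z$. So Lemma 2.2(i) yields $\mathbb EF(\sqrt{A(S)})\le C\,\mathbb EF(\sqrt{\Psi^*})$.

Since $R\ge\ell$, Lemma 4.2 gives $\ell^{4\kappa}Q\le CA(S)$. Each stochastic integral in $\Xi$ has quadratic variation at most $Q$. Hence, by Lemma 2.2(ii),

$$\mathbb EF(\ell^{2\kappa}\Xi)\le C\,\mathbb EF(\sqrt{\Psi^*}).\tag{4.11}$$

*Step 2.* Where $\Psi>0$, Lemma 4.2 gives

$$\mathcal L(1/\Psi)=\Psi^{-3}\big(\mathcal G(\Psi)-\Psi\mathcal L\Psi\big)\le0.$$

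Thus, once $\Psi$ has reached a level $z$, the conditional probability that it later reaches $z/2$ is at most $\frac12$. Consequently, for $r\in[0,1]$,

$$\mathbb P(\Psi^*\ge z)\le2\,\mathbb P(\Psi(S+r)\ge z/2).$$

If $\mathsf d\le1$, then $R\le C$, and (4.7) and (4.9) give $\Psi\le C\mathsf d^2$. This also holds at rest, where $|\xi|\le\mathsf d$. Therefore $F(\sqrt\Psi)\le CF(\mathsf d)$ in all cases, and

$$\mathbb EF(\sqrt{\Psi^*})\le C\,\mathbb EF(\mathsf d(S+r)).\tag{4.12}$$

*Step 3.* For $s\in[S,S+\ell^\kappa]$, we have $\mathsf r(s)\le2\ell^\kappa$. Hence $\operatorname{dist}(s-a(s),\mathcal E)\le3\ell^\kappa$. By (4.5) and (4.6), $F(\mathsf d(s))\le4\mathsf p(s)$. It remains to average (4.12) over $r\in[0,\ell^\kappa]$ and to use (4.11). ∎

Now fix $t\in[2,3]$, and put

$$G(t)=\big(g(t_0)-g(\lambda(t))\big)^+,\qquad\delta=|t_0-\lambda(t)|,\qquad L=\delta+\mathsf r(t).$$

Suppose that $G(t)>0$. Then $u(t)$ is active, and $\mathcal E$ meets the closed interval between $\lambda(t)$ and $t_0$. If $g$ is nondecreasing, then $\lambda(t)<t_0$. Otherwise rest is not available, and $\mathsf r\equiv0$. In both cases,

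$$|s-a(s)-\lambda(t)|=\delta+\mathsf r(s)\qquad\text{for all }s\ge t_0.\tag{4.13}$$

The following lemma is a pathwise statement. It shows that a false starting time always leaves an error.

**Lemma 4.4.** *There is a constant $c_0\in(0,\frac12]$ with the following property. Suppose that $G(t)>0$ and $\delta\in\mathcal I_j$, and put $\eta=c_0\delta\ell^{\kappa-1/2}$. Then*

$$\Xi\ge\eta,\qquad\text{or}\qquad L+(\mathsf d(t)\wedge1)\ge\eta,\qquad\text{or}\qquad\mathcal P\ge\ell\,\omega(\delta)/6.$$

*Proof.* Assume that the first two inequalities fail. The constants $C$ below do not depend on $c_0$.

By (4.4), $\eta\le\frac12\ell^{1/2+\kappa}$. Since $\delta\le L<\eta$, we have $j\ge1$. Since $\mathsf r(t)<\eta\le\ell^\kappa$, we have $t\le S$. By (4.13), $a(t)\ge1-\eta\ge\frac12\ge2\ell$. Also, $\mathsf d(t)<\eta$.

*Step 1.* Integration by parts gives $\sum_l|M_l|\le2\Xi\sqrt{R^*}\le2\eta\sqrt{R^*}$ on $[t_0,t]$. By (4.10), it follows that $R^*\le\ell+Ca+2\eta\sqrt{R^*}$.

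Let $\mathcal T$ be the set of active times $s\le t$ with $a(s)\ge\ell$. Since $\eta^2\le\ell$, we obtain

$$R^*\le Ca\ \text{ and }\ |M_l|\le C\eta\sqrt a\ \text{ on }\mathcal T,\qquad\int_{\mathcal T}\frac{\Delta^2}a\,da\le C\eta^2.\tag{4.14}$$

*Step 2.* Define

$$\vartheta_l=\theta_l\,a^{-\kappa_l},\qquad\chi_l(s)=(1+\kappa_l)\,a(s)^{-1-\kappa_l}\int_{t_0}^s\theta_l\,da.$$

The quadratic form $\theta_l|\xi_0|^2-|\xi_l|^2$ vanishes on $\mathbb R\,ev^\top$. By (4.7), its absolute value is at most $C|\xi|\Delta$. On the other hand, (4.10) gives

$$a^{1+\kappa_l}(\vartheta_l-\chi_l)=\theta_l|\xi_0|^2-|\xi_l|^2-\theta_lM_0+M_l.$$

Hence, on $\mathcal T$,

$$|\vartheta_l-\chi_l|\le Ca^{-1/2-\kappa}(\eta+\Delta).\tag{4.15}$$

We have $d\chi_l=(1+\kappa_l)(\vartheta_l-\chi_l)\,da/a$. By (4.14), (4.15) and the Cauchy-Schwarz inequality, the oscillation of $\chi_l$ on $\mathcal T$ is at most

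$$C\int_{\mathcal T}a^{-3/2-\kappa}(\eta+\Delta)\,da\le C\eta\,\ell^{-1/2-\kappa}.$$

By (4.14) and Chebyshev's inequality, there is a set $\mathcal T'\subset\mathcal T\cap\{a\le2\ell\}$, of measure at least $\ell/2$, on which $\Delta\le C\eta$. Also, $t\in\mathcal T$ and $\Delta(t)\le2\eta$. Using (4.15) at $s$ and at $t$, we conclude that

$$|\vartheta_l(s)-\vartheta_l(t)|\le C\eta\,\ell^{-1/2-\kappa}=Cc_0\,\delta/\ell,\qquad s\in\mathcal T'.\tag{4.16}$$

*Step 3.* Let $s\in\mathcal T'$. We have $\vartheta_1=(\tau/a)^\kappa$, and $|\vartheta_1(t)-1|\le2\eta$ because $|\tau(t)-a(t)|<\eta$. Since $\delta/\ell\le1$, the case $l=1$ of (4.16) gives $|\tau(s)/a(s)-1|\le Cc_0\delta/\ell$. Thus

$$|\tau(s)-a(s)|\le Cc_0\delta.$$

The cases $l\ge2$, together with (4.2) and (4.4), give

$$\omega(|\lambda(s)-\lambda(t)|)\le Cc_0\,\omega(\delta).$$

Choose $c_0$ with $Cc_0<\frac13$. Since $\omega(\delta/3)\ge\omega(\delta)/3$, both $|\tau(s)-a(s)|$ and $|\lambda(s)-\lambda(t)|$ are at most $\delta/3$. By (4.13), $\mathsf l(s)\ge\delta/3$ on $\mathcal T'$. Therefore $\mathcal P\ge\frac\ell2\,\omega(\delta/3)\ge\ell\,\omega(\delta)/6$. ∎

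### 4.4 Proof of the Main Theorem

Part (a) was checked in Section 4.2.

*Step 1.* We claim that

$$\big(L+(\mathsf d(t)\wedge1)\big)^\gamma\le C\,\mathsf p(t)\qquad\text{on }\{G(t)>0\}.\tag{4.17}$$

By (4.13), $L\le\mathsf l(t)+\mathsf d(t)$. Since $L\le4$, we get $L\le\mathsf l(t)+4(\mathsf d(t)\wedge1)$. If $\mathsf l(t)\ge\mathsf d(t)\wedge1$, the left side of (4.17) is at most $(6\mathsf l(t))^\gamma\le C\omega(\mathsf l(t))$, because $\mathsf l\le6$.

Otherwise $L\le5(\mathsf d(t)\wedge1)$. The set $\mathcal E$ meets the interval between $\lambda(t)$ and $t-a(t)$, which has length $L$. So $\varepsilon(t-a(t))\le L$ by (4.5), and (4.17) follows from (4.6).

*Step 2.* Consider the event $\Omega_j=\{G(t)>0,\ \delta\in\mathcal I_j\}$. If it is not empty, then $\operatorname{dist}(t_0,\mathcal E)\le\ell$ by (4.4), so Lemma 4.3 applies.

On $\Omega_j$ we have $c_0\varepsilon_j\le\ell^{2\kappa}\eta\le1$ and $\varrho(\delta)^{-\mu}\le\ell\le4\varrho(\delta)^{-\mu}$. Hence (4.6) and (M) give

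$$\eta^\gamma\ge F(\ell^{2\kappa}\eta)\ge c\,(\ell^{2\kappa}\eta)^\gamma\ge c\,\ell^{6\kappa}\delta\varrho(\delta)^{1-\mu},\qquad\ell\,\omega(\delta)\ge\delta\varrho(\delta)^{1-\mu}.$$

In view of (4.17), each of the three alternatives of Lemma 4.4 implies

$$\ell^{6\kappa}\delta\varrho(\delta)^{1-\mu}\le C\big[F(\ell^{2\kappa}\Xi)+\mathsf p(t)+\mathcal P\big].$$

On the other hand, $\nu=1-\mu-8\kappa$ and $\varrho(\delta)\ge1/\ell$. So (4.1) gives $G(t)\le C\ell^{8\kappa}\delta\varrho(\delta)^{1-\mu}$. By Lemma 4.3, we obtain

$$\mathbb E[G(t)\mathbf 1_{\Omega_j}]\le C\ell_j^\kappa\big(\mathbb E\mathcal P+\mathbb E\mathsf p(t)\big).$$

We sum over $j$ and integrate against $w$. This yields

$$\mathbb E\int_2^3w(t)G(t)\,dt\le C_1\,\mathbb E\mathcal P,$$

where $C_1$ does not depend on $t_0$, the control, or $C_*$. Choose $C_*=C_1$. Then

$$\mathbb EJ(t_0,0;u)\ge g(t_0)-\mathbb E\int_2^3wG\,dt+C_*\,\mathbb E\mathcal P\ge g(t_0).$$

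Together with Lemma 4.1, this proves (b).

*Step 3.* Let $g$ be nondecreasing. Then $f(t,0,u_*)=w(t)g(1)$, and so $J(0,0;u_*)=g(1)$.

If $t\in(0,1)\setminus\mathcal E$, then $\varepsilon(t)>0$ and $w(t)=0$. By Lemma 4.1 and (b),

$$V(s,x)\le V(t,0)+C_t|x|^4$$

for $(s,x)$ near $(t,0)$. This gives the inclusion in (c).

If $t\in(1,4)$, resting until time $4$ shows that, near $(t,0)$,

$$V(s,x)\le g(1)\int_s^4w\,dr+C_t|x|^4.$$

Resting on $[1,t]$ shows that $g(1)=V(1,0)\le g(1)\int_1^tw\,dr+V(t,0)$. So the last display is an equality at $(t,0)$, and the inclusion follows again. ∎

## 5 Examples

In this section, we apply Theorem 4.1 to a singular function. We first recall the standard construction of a Cantor function with a given modulus, see [12, Chapter 4].

Let $\omega$ be non-Lipschitz, let $\nu\in(0,1)$, and put $\mathfrak m(\delta)=\delta\varrho(\delta)^\nu$. This function is continuous and strictly increasing, and $\mathfrak m(1)=1$. Define $\delta_i$ by $\mathfrak m(\delta_i)=2^{-i}$. Then

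$$\delta_{i+1}\le\delta_i/2,\qquad2^i\delta_i=\varrho(\delta_i)^{-\nu}\to0.$$

Start from $[0,1]$, and replace each interval of generation $i$ by its two end intervals of length $\delta_{i+1}$. The limit is a compact null set. Let $g$ be the distribution function of the measure that gives mass $2^{-i}$ to each interval of generation $i$.

An interval of length $\delta\in(\delta_{i+1},\delta_i]$ has mass at most $2^{1-i}\le4\mathfrak m(\delta)$. Thus $g$ satisfies (4.1). It is nondecreasing, locally constant outside a null set, and has $g(0)=0$ and $g(1)=1$.

Suppose that (M) holds and $\nu<1-\mu$. In the problem given by Theorem 4.1 for this $g$, take the initial pair $(0,0)$ and the control $\bar u\equiv u_*$. This control is noise-free, with $\bar X\equiv0$ and $\bar Z\equiv0$. By Theorem 4.1(c), the bounded triple

$$(\bar q(s),\bar p(s),\bar P(s))=(-f(s,0,u_*),0,0)$$

satisfies (i) and (ii). The integrand in (iii) vanishes identically. Nevertheless,

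$$J(0,0;\bar u)=1>0=V(0,0).\tag{5.1}$$

**Example 5.1** (an arbitrary non-Lipschitz modulus). Let $\omega$ be any non-Lipschitz modulus. Replacing it by $\min\{\omega(\delta),\sqrt\delta\}$ keeps it non-Lipschitz and only shrinks $\mathcal C_\omega$. So we may assume (M) with $\beta=\frac12$, $\gamma=1$ and $\mu=\frac23$. Take $\nu=\frac16$.

By (5.1), there is a problem in $\mathcal C_\omega$ with a noise-free control that satisfies the verification conditions and is not optimal. Its dimensions do not depend on $\omega$. This completes the proof of Theorem 3.2.

In this problem, $b$ and $\sigma$ do not depend on time, and $\Phi=0$. Hence $V(t+\delta,x)$ is the value of the problem on $[t,4-\delta]$ with running cost $f(\cdot+\delta,\cdot,\cdot)$. It follows that

$$|V(t+\delta,x)-V(t,x)|\le C\omega(\delta)+\delta\sup|f|\le C\omega(\delta).$$

Therefore the Lipschitz modulus in (D1) cannot be replaced, in Theorem 3.1, by any non-Lipschitz modulus.

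**Example 5.2** (both hypotheses with a small loss). Let $\gamma\in(1,2)$, and choose $\beta>0$ with $\gamma(1+\beta)<2$. Put

$$\omega(\delta)=\delta^\beta,\qquad\mu=\frac{2(\gamma-\beta)}{(2+\gamma)(1-\beta)}\in(0,1),\qquad\nu=\frac{1-\mu}2.$$

Then (M) holds with equalities, and we again obtain (5.1). We show that, for $\theta\in[0,1]$ and $T'<4$,

$$\theta V(t,x)+(1-\theta)V(t,x')-V(t,\theta x+(1-\theta)x')\le C\theta(1-\theta)|x-x'|^\gamma,\tag{5.2}$$

$$|V(t,x)-V(t',x)|\le C_{T'}|t-t'|^{\gamma/2},\qquad t,t'\in[0,T'].\tag{5.3}$$

For $\gamma=2$, these inequalities would give (D2) and (D1).

We discard the inactive obstacle and extend the problem to $[-1,4]$ by freezing $f$ at time $0$. The state equation commutes with translations, and $f_x$ is $(\gamma-1)$-Hölder. So each $\mathbb EJ(t,\cdot\,;u)$ satisfies (5.2) with the same constant, and hence so does their infimum $V$.

To prove (5.3), fix $s\in[0,T']$ and $x$. Resting gives $V(s-\delta,x)\le V(s,x)+C\delta$. For the other direction, put

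$$\psi(\delta)=\big(V(s,x)-V(s-\delta,x)\big)^+,\qquad0<\delta\le1.$$

Choose $M\ge1$ with $(3M)^{\gamma/2}\le M$. Suppose that $3M\delta\le\min\{1,4-T'\}$, and set

$$t_1=s+M\delta,\qquad\phi(r)=\inf_u\mathbb E\,V\Big(t_1,\,x+r\int_0^1\sigma(u)\,dB\Big).$$

The dynamic programming principle, Brownian scaling, and the boundedness of $b$ and $f$ give $|V(t_1-r^2,x)-\phi(r)|\le Cr^2$.

Take $r_1=\sqrt{M\delta}$ and $r_2=\sqrt{(M+1)\delta}$. Then $r_2=(1-\theta)r_1+\theta\cdot2r_1$ with $0<\theta\le1/(2M)$. By (5.2),

$$\phi(r_1)-\phi(r_2)\le\theta\big(\phi(r_1)-\phi(2r_1)\big)+Cr_1^\gamma.$$

Thus $\psi(\delta)\le\psi(3M\delta)/(2M)+C\delta^{\gamma/2}$. By the choice of $M$,

$$\frac{\psi(\delta)}{\delta^{\gamma/2}}\le\frac12\,\frac{\psi(3M\delta)}{(3M\delta)^{\gamma/2}}+C.$$

Since $V$ is bounded, iterating this inequality proves (5.3).
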